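\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\KK{\mathbb{K}}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\Ac{\mathcal{A}}
\def\Bc{\mathcal{B}}
\def\Dc{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Hc{\mathcal{H}}
\def\Ic{\mathcal{I}}
\def\Mc{\mathcal{M}}
\def\Oc{\mathcal{O}}
\def\Qc{\mathcal{Q}}
\def\x{\mathbf{x}}
\def\ev{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\re}{Re}

\title{Stable topology of the Hankel extensions of a symmetric tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

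\begin{document}

\begin{abstract}
The algorithm of Brachat, Comon, Mourrain and Tsigaridas decomposes a symmetric tensor of dimension $n+1$ by extending it to a linear form on the polynomials in $n$ variables, with a Hankel operator of given rank $r$. We ask what the set of all these extensions looks like, in the limit $r\to\infty$ taken along the maps that add distant terms.

For complex ternary forms, we prove that this limit has the homotopy type of a component of the triple loop space of $S^3$. For every fixed $n\ge 3$, it has the homotopy type of $BO$ over $\CC$, and of $\ZZ\times BO\times BO$ over $\RR$. In each case the answer is the same for all tensors, and also for the space of all Hankel operators.

Such results were known in one variable, by Segal's theorem on rational functions, and in infinitely many variables, by the work of Hoyois, Jelisiejew, Nardin and Yakerson. Our proof for $n\ge3$ uses a step of the Euclidean algorithm on a singular curve, and the ternary case is reduced to the Atiyah--Jones theorem. For the space of all complex Hankel operators of rank $r$ in two variables, we also show that the homology agrees with its limit up to degree $r/2-1$.
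\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Moments and cumulants are symmetric tensors, and many identification problems in statistics and signal processing amount to writing such a tensor as a sum of powers of linear forms. Brachat, Comon, Mourrain and Tsigaridas \cite{BCMT} turned this into an extension problem. A tensor $f$ of order $d$ and dimension $n+1$ is a linear form on the polynomials of degree at most $d$ in $n$ variables. One looks for an extension $\Lambda$ to all polynomials whose Hankel operator $H_\Lambda$ has rank $r$. The unknown moments are found by solving commutation equations. Every solution is a decomposition of $f$, either an ordinary one or a generalized one in which several terms have merged.

Later work has dealt with the smallest possible $r$ \cite{BBM}, with the choice of monomial bases \cite{BT,BJR}, and with the cases where the equations are linear \cite{SLK}. The set of solutions itself is less understood. It has positive dimension already in the examples of \cite{BCMT}. In many variables it is tied to the Gorenstein locus of the Hilbert scheme, which is reducible \cite{IK} and non-reduced \cite{Osz}. We consider the following question.
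\begin{quote}\em
What is the homotopy type of the set of rank $r$ extensions of a tensor, as $r$ grows? In particular, can two families of decompositions be deformed into each other, if extra terms are allowed?
\end{quote}

There is a visible obstruction. Each solution carries the non-degenerate quadratic form $Q_\Lambda(a,b)=\Lambda(ab)$ on its quotient algebra, so that a family of solutions carries a bundle of quadratic spaces. The issue is whether there are other obstructions.

For the space of all Hankel operators of rank $r$, two extreme cases are known. The case $n=1$ is due to Brockett \cite{Bro} and Segal \cite{Seg}, and is recalled below. At the other end, Hoyois, Jelisiejew, Nardin and Yakerson \cite{HJNY} study the same space under the name of oriented Gorenstein Hilbert scheme. When both $r$ and $n$ tend to infinity, they identify it with the classifying space of quadratic bundles. They do so in motivic homotopy theory, which is finer than the topological setting used here. Their constructions use algebras of unbounded embedding dimension, and so do not apply to a fixed $n$. The same holds for the parallel result \cite{HJNTY} on the whole Hilbert scheme. In another direction, Comon, Lim, Qi and Ye \cite{CLQY} compute homotopy groups of sets of tensors of small fixed rank. We have found no treatment of our question for a fixed $n\geq2$.

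This paper answers it in the limit $r\to\infty$, over $\CC$ for all $n\ge2$ and over $\RR$ for all $n\ge3$ (Theorem~\ref{th:main}). The limit does not depend on the tensor. Over $\CC$, the limits of the spaces of Hankel operators are as follows, where $\Omega^k_0$ denotes the component of the constant map in the $k$-fold loop space.
\[
\begin{array}{l|c|cccc}
 & \text{limit} & \pi_1&\pi_2&\pi_3&\pi_4\\ \hline
n=1\ \text{(Segal)} & \Omega^2_0S^2 & \ZZ&\ZZ/2&\ZZ/2&\ZZ/12\\
n=2 & \Omega^3_0S^3 & \ZZ/2&\ZZ/2&\ZZ/12&\ZZ/2\\
\text{each } n\ge3 & BO & \ZZ/2&\ZZ/2&0&\ZZ
\end{array}
\]
Thus the quadratic form is the only stable invariant exactly when $n\ge3$. The homotopy type found in \cite{HJNY} with infinitely many variables is reached with three, and not with two. These statements concern long decompositions, and make no claim about the minimal value of $r$.

Section~\ref{sec:form} defines the limit, states the theorem and removes the dependence on the tensor. Section~\ref{sec:inv} contains our main tool, a rank formula for a family of Hankel operators attached to a curve. It is applied to the case $n\ge3$ in Section~\ref{sec:high}. Ternary forms are treated in Section~\ref{sec:tern} and in the appendix.

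\subsection{The binary case}

For $n=1$, Kronecker's theorem says that $H_\Lambda$ has rank $r$ if and only if the series $\phi=\sum_k\Lambda(z^k)z^{-k-1}$ is a rational function of degree $r$. Such a function is a map from the Riemann sphere to itself, sending $\infty$ to $0$.

\begin{theorem}[Brockett \cite{Bro}, Segal \cite{Seg}]
The real Hankel operators of rank $r$ in one variable form $r+1$ connected components, indexed by the signature. The space of complex ones maps to the degree $r$ component of $\Omega^2S^2$ by a homotopy equivalence up to dimension $r$.
\end{theorem}

We borrow one operation from this case. If $h$ is a non-constant polynomial, the continued fraction step
\begin{equation}\label{eq:euclid}
\phi\longmapsto \frac1{h-\phi}
\end{equation}
raises the rank by exactly $\deg h$, with no genericity assumption on $\phi$. On a singular curve, inversion exchanges the coordinate ring with its dual module, which may need many generators. This will let us convert commuting matrices that have no cyclic vector into an ordinary Hankel operator.

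\subsection{Notation and preliminaries}

Let $\KK$ be $\RR$ or $\CC$, let $n\ge2$ and $R=\KK[x_1,\dots,x_n]$. We also write $z$ for $x_n$. The space of polynomials of degree at most $d$ is $R_d$, and $\ev_\zeta$ is the evaluation at $\zeta$. As in \cite{BCMT}, for $\Lambda\in R^*$ we put
\[
(a\star\Lambda)(g)=\Lambda(ag),\qquad H_\Lambda:a\mapsto a\star\Lambda,\qquad I_\Lambda=\ker H_\Lambda,\qquad \Ac_\Lambda=R/I_\Lambda .
\]
The form $Q_\Lambda(a,b)=\Lambda(ab)$ is non-degenerate on $\Ac_\Lambda$. The \emph{rank} of $\Lambda$ is $\rank H_\Lambda=\dim\Ac_\Lambda$, and its \emph{support} is the zero set of $I_\Lambda$ in $\CC^n$. If two forms of finite rank have disjoint supports, the algebra of their sum is the orthogonal sum of their algebras, so the ranks add. If $\phi$ is a rational function with no zero or pole on the support, it defines a unit of $\Ac_\Lambda$, and $\phi\star\Lambda$ has the same rank and support as $\Lambda$. We call $\Lambda$ \emph{reduced} if $\Lambda=\sum\lambda_i\ev_{\zeta_i}$, with distinct $\zeta_i\in\KK^n$ and weights $\lambda_i\in\KK\setminus\{0\}$.

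We give $R^*$ the topology of convergence of each moment $\Lambda(\x^\alpha)$. The rank is lower semicontinuous. A \emph{family} is a continuous map from a finite CW complex $K$; its parameter is usually omitted. We write $\simeq$ for free homotopy and for homotopy equivalence. The limit of a sequence of maps always means its mapping telescope, whose homotopy and homology groups are the direct limits of those of the terms.

\section{Problem formulations}\label{sec:form}

\subsection{Extensions of a tensor}

Write a symmetric tensor as a form $f=\sum_{|\alpha|\le d}c_\alpha\binom d\alpha x_0^{d-|\alpha|}\x^\alpha$ with coefficients in $\KK$, and define $f^*\in R_d^*$ by $f^*(\x^\alpha)=c_\alpha$.

\begin{definition}
For $r\geq1$, we set
\[
\Hc_r=\{\Lambda\in R^*:\rank H_\Lambda=r\},\qquad \Ec_r(f)=\{\Lambda\in\Hc_r:\Lambda|_{R_d}=f^*\}.
\]
\end{definition}

The reduced elements of $\Ec_r(f)$ are the decompositions $f=\sum_{i=1}^r\lambda_i(x_0+\zeta_i\cdot\x)^d$. In the other elements, evaluations are composed with differential operators \cite[Section 3]{BCMT}, or, if $\KK=\RR$, taken at non-real points.

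The space $\Hc_r$ is covered by the finitely many open sets where the submatrix $H^B_\Lambda=(\Lambda(ab))_{a,b\in B}$ is invertible, $B$ being a set of $r$ monomials connected to $1$. On such a set the multiplication matrices $M_i=(H^B_\Lambda)^{-1}H^B_{x_i\star\Lambda}$, and hence all the moments, are regular functions of finitely many moments. These are subject only to the commutation equations \cite[Section 4]{BCMT}. So $\Hc_r$ and $\Ec_r(f)$ are the sets of $\KK$-points of algebraic varieties, and have the homotopy type of finite complexes. The support, counted with multiplicities, varies continuously.

The map $\Lambda\mapsto I_\Lambda$ makes $\Hc_r$ an open subset of the vector bundle with fibre $(R/I)^*$ over the Gorenstein locus of the Hilbert scheme of $r$ points. For $n\le3$ this locus is smooth and irreducible of dimension $nr$; see \cite{Fog}, \cite{KM} and \cite[Section 2]{CN}.

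\begin{lemma}\label{lem:three}
Let $n=3$. A form of finite rank with support in a half-space $\{\re z>\rho\}$ can be joined to a reduced form, through forms of the same rank with support in this half-space.
\end{lemma}
\begin{proof}
A proper subvariety of a smooth irreducible variety has empty interior in the manifold of $\KK$-points. So a short path leads to a form whose support consists of simple points. If $\KK=\CC$, we are done.

If $\KK=\RR$, there may be pairs $\lambda\ev_\zeta+\bar\lambda\ev_{\bar\zeta}$. The non-real points of the half-space form a connected set, even after finitely many are removed. Moving $\zeta$ and $\lambda$, we turn the pair into the form that maps $g$ to the sum of the residues of $g(y,a_2,a_3)/(y^2+1)$, where $a_2,a_3$ are real and the line $\CC\times\{(a_2,a_3)\}$ avoids the other points. We then deform $y^2+1$ linearly into $y^2-1$, which keeps the rank equal to $2$.
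\end{proof}

\subsection{Adding distant terms}

Let $\mu(\Lambda)$ be the maximum of $\re z$ on the support of $\Lambda$. We define
\[
\sigma:\Hc_r\to\Hc_{r+1},\qquad \sigma(\Lambda)=\Lambda+(-1)^r\,\ev_{(0,\dots,0,\,\mu(\Lambda)+1)},
\]
and denote by $\Hc_\infty$ the limit of these maps. The sign matters only over $\RR$.

\begin{lemma}\label{lem:add}
Let $\Lambda,\Lambda'$ be families in $\Hc_r$ with supports in $\{\re z<\rho\}$, and let $\Phi$ be a fixed reduced form of rank $c$ with support in $\{\re z>\rho\}$.
\begin{enumerate}
\item If $\KK=\CC$, or if $\Phi$ has as many positive as negative weights, then $\Lambda+\Phi\simeq\sigma^c\Lambda$.
\item If $\Lambda+\Phi\simeq\Lambda'+\Phi$, then $\sigma^{2c}\Lambda\simeq\sigma^{2c}\Lambda'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Slide the points added by $\sigma^c$ into $\{\re z>\rho\}$. As $n\ge2$, they can then be moved there, together with their weights, to those of $\Phi$. This proves (1). For (2), add a distant translate of $-\Phi$ to the whole homotopy and apply (1).
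\end{proof}

We will recognize such sums by letting a parameter tend to zero.

\begin{lemma}\label{lem:split}
Let $\Lambda'_\eps$ and $\Lambda''_\eps$ be forms of finite rank that depend continuously on $(\eps,t)\in[0,\eps_0]\times K$, with supports in $\{\re z<\rho\}$ and $\{\re z>\rho\}$ respectively. Assume that $\Lambda'_0$ has rank $r$, that $\Lambda''_0$ has rank $c$, and that for $\eps>0$ the form $\Theta_\eps=a'_\eps\Lambda'_\eps+a''_\eps\Lambda''_\eps$ has rank $r+c$, where $a'_\eps,a''_\eps$ are positive numbers. Then $\Theta_\eps\simeq\Lambda'_0+\Lambda''_0$ in $\Hc_{r+c}$ for small $\eps>0$.
\end{lemma}
\begin{proof}
By semicontinuity and compactness, the two ranks are at least $r$ and $c$ for small $\eps$. Their sum is $r+c$, so they equal $r$ and $c$. Move the two coefficients to $1$, and then $\eps$ to $0$.
\end{proof}

The map $\sigma$ changes the tensor. To keep it fixed, we add a decomposition of zero instead. The form
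\[
\Psi=\sum_{k\in\{0,\dots,2d+1\}^n}\ \prod_{i=1}^n(-1)^{k_i}\binom{2d+1}{k_i}\ \ev_k
\]
has rank $e=(2d+2)^n$, and as many positive as negative weights. It vanishes on $R_d$, and so does its translate $\Psi^a$ by $a$ in the direction of $z$. The map $\sigma_d(\Lambda)=\Lambda+\Psi^{\mu(\Lambda)+1}$ is homotopic to $\sigma^e$, as in Lemma~\ref{lem:add}, and it sends $\Ec_r(f)$ to $\Ec_{r+e}(f)$. We denote by $\Ec_\infty(f)$ the limit of
\[
\Ec_r(f)\to\Ec_{r+e}(f)\to\Ec_{r+2e}(f)\to\cdots,
\]
for any initial $r$. The first terms may be empty.

\subsection{Quadratic bundles}

A \emph{quadratic bundle} is a $\KK$-vector bundle with a non-degenerate symmetric bilinear form. Those of rank $r$ have a classifying space $\Qc_r$. It is $BO(r)$ if $\KK=\CC$, and $\coprod_{p+q=r}BO(p)\times BO(q)$ if $\KK=\RR$. Adding a trivial line with the form $(-1)^r$ gives maps $\Qc_r\to\Qc_{r+1}$, whose limit $\Qc_\infty$ is $BO$, respectively $\ZZ\times BO\times BO$. The spaces $(\Ac_\Lambda,Q_\Lambda)$ form a quadratic bundle $\Ac$ on $\Hc_r$, to which $\sigma$ adds such a line. We get a map $\kappa:\Hc_\infty\to\Qc_\infty$.

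\begin{theorem}\label{th:main}
Let $f$ be a symmetric tensor over $\KK$, of any order and of dimension $n+1\ge3$.
\begin{enumerate}
\item[(a)] The inclusions induce a homotopy equivalence $\Ec_\infty(f)\simeq\Hc_\infty$.
\item[(b)] If $n\ge3$, then $\kappa$ is a homotopy equivalence. Thus $\Ec_\infty(f)\simeq BO$ if $\KK=\CC$, and $\Ec_\infty(f)\simeq\ZZ\times BO\times BO$ if $\KK=\RR$.
\item[(c)] If $n=2$ and $\KK=\CC$, then $\Ec_\infty(f)\simeq\Omega^3_0S^3$. Thus $\pi_k(\Ec_\infty(f))\cong\pi_{k+3}(S^3)$ for $k\ge1$.
\end{enumerate}
\end{theorem}

All these spaces have the homotopy type of CW complexes, so it is enough to produce weak equivalences.

\begin{proof}[Proof of (a)]
We may form $\Hc_\infty$ with $\sigma_d$, so that it contains $\Ec_\infty(f)$. Let $\Lambda:(D^k,\partial D^k)\to(\Hc_r,\Ec_r(f))$ be a map of pairs, with $k\ge0$. It suffices to deform $\sigma_d\Lambda$, as a map of pairs, into $\Ec_{r+e}(f)$.

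First deform it to $\Lambda+\lambda\Psi^a$, where $a$ and then $\lambda$ are large constants. No non-zero element of $R_d$ vanishes on the support of $\Psi^a$. Hence there is a linear map $J$ that extends each element of $R_d^*$ to a combination of evaluations at these points. Consider
\[
\Lambda+\lambda\Psi^a+s\,J(f^*-\Lambda|_{R_d}),\qquad 0\le s\le1 .
\]
For large $\lambda$, none of the $e$ weights vanishes, so the rank is always $r+e$. This homotopy is constant on $\partial D^k$ and ends in $\Ec_{r+e}(f)$.
\end{proof}

\section{Hankel operators and inversion on a curve}\label{sec:inv}

In this section $n\ge3$. For $\phi\in\KK(z)$, let $\Res\phi$ be the coefficient of $z^{-1}$ in the expansion of $\phi$ at infinity, that is, the sum of its finite residues. The degree of $\phi$ now means the degree of its numerator minus that of its denominator.

\subsection{Two lemmas}

The first lemma is a version of a classical fact from system theory: a rational matrix and its inverse have the same McMillan degree \cite{Kai}.

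\begin{lemma}\label{lem:lattice}
Let $V$ be a finite-dimensional $\KK(z)$-vector space with a non-degenerate symmetric form $\langle\,,\rangle$, and let $\theta$ be a self-adjoint automorphism. Let $F$ be the $\KK[z]$-span of a basis of $V$, and $F^\vee=\{\xi:\langle\xi,F\rangle\subset\KK[z]\}$. Let $G$ be the matrix of $\theta$ from a basis of $F^\vee$ to a basis of $F$. Then, as $\KK$-bilinear forms,
\[
\rank\big(\Res\langle\theta^{-1}\cdot,\cdot\rangle\text{ on }F\big)=\rank\big(\Res\langle\theta\,\cdot,\cdot\rangle\text{ on }F^\vee\big)+\deg\det G .
\]
\end{lemma}
\begin{proof}
A rational function $\phi$ is a polynomial if and only if $\Res(z^k\phi)=0$ for all $k\ge0$. So the kernels of the two forms are $F\cap\theta F^\vee$ and $F^\vee\cap\theta^{-1}F$. Their ranks are the codimensions of $F\cap\theta F^\vee$ in $F$ and in $\theta F^\vee$. By the Smith normal form, each codimension is the degree of the determinant of the corresponding change of basis. Their difference is $\deg\det G$.
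\end{proof}

Fix $b\ge2$ and $b+1$ lines $L_0,\dots,L_b$ in $\RR^2$, no two parallel and no three concurrent. Let $X$ be the set of their $\binom{b+1}2$ intersection points, and assume that the origin $o$ is one of them. These are the interpolation nodes of Chung and Yao \cite{CY}. We view $X$ in $\RR^{n-1}$ by appending zero coordinates. This is where $n\ge3$ is needed.

Let $\Pi_k\subset\KK^X$ be the space of restrictions of polynomials of degree at most $k$. The union of the $b-1$ lines that miss a point $p\in X$ contains all the other points. Hence $\Pi_{b-1}=\KK^X$ and, by counting dimensions, restriction is injective on bivariate polynomials of degree at most $b-1$. The form $\sum_p\xi_p\xi'_p$ is positive definite on $\RR^X$, so we have orthogonal decompositions
\[
\Pi_k=W_0\oplus\dots\oplus W_k,\qquad\dim W_k=k+1\qquad(0\le k\le b-1),
\]
with non-degenerate summands. We put $W=W_{b-1}=\Pi_{b-2}^\perp$, a space of dimension $b$.

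\begin{lemma}\label{lem:star}
The linear form $\xi\mapsto\xi_o$ is non-zero on $W$. Every symmetric bilinear form on $W$ equals $\sum_pu_p\xi_p\xi'_p$ for a unique $u\in\KK^X$.
\end{lemma}
\begin{proof}
The line $L_i$ contains $b$ points of $X$. The coefficients of the divided difference at these points form a vector $\xi^i\in W$, which is non-zero exactly on $X\cap L_i$. This gives the first claim. For $i\ne j$, the sum $\sum_pu_p\xi^i_p\xi^j_p$ is a non-zero multiple of the value of $u$ at $L_i\cap L_j$. So the map from $u$ to the bilinear form is injective, and both spaces have dimension $\binom{b+1}2$.
\end{proof}

\subsection{The curve}

Fix $m\ge1$ and put $N=2n(m-1)$. A \emph{datum} $\delta=(\chi,w,h,u)$ consists of:
\begin{itemize}
\item monic polynomials $\chi_i\in\KK[x_i]$ of degree $m$, for $1\le i\le n$;
\item monic polynomials $w,h\in\KK[z]$ of degrees $m$ and $N$;
\item polynomials $u_p\in R$ of degree less than $m$ in each variable, for $p\in X$.
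\end{itemize}
For $p=(p_1,\dots,p_{n-1})\in X$, let
\[
C_p=R/(\chi_1-p_1w,\ \dots,\ \chi_{n-1}-p_{n-1}w).
\]
Our curve is the union of the curves defined by these rings. Let $U$ be the span of the monomials $\x^\alpha$ in $x_1,\dots,x_{n-1}$ with all $\alpha_i<m$. These monomials are a basis of $C_p$ over $\KK[z]$. Let $\gamma_p:C_p\to\KK[z]$ be the coefficient of $(x_1\cdots x_{n-1})^{m-1}$ in this basis.

The value $\gamma_p(\x^{\alpha+\beta})$ is the product over $i<n$ of the coefficients of $x_i^{-1}$ in the expansions of $x_i^{\alpha_i+\beta_i}/(\chi_i-p_iw)$ at $x_i=\infty$. As $\alpha_i+\beta_i\le2m-2$, these coefficients do not involve $p_iw$. They equal $0$ if $\alpha_i+\beta_i<m-1$, and $1$ if $\alpha_i+\beta_i=m-1$. So they define a non-degenerate form on $U$, independent of $p$ and $z$.

We set
\[
C=\prod_{p\in X}C_p=(U\otimes\KK^X)[z],\qquad V=C\otimes_{\KK[z]}\KK(z),\qquad\langle\xi,\xi'\rangle=\sum_p\gamma_p(\xi_p\xi'_p).
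\]
This form is the tensor product of those on $U$ and $\KK^X$. Multiplication by any element of the algebra $V$ is self-adjoint.

Let $F$ be the image of $R$ in $C$. Over $\KK[z]$, the ring $R$ is spanned by the products $\x^\alpha\chi_1^{\nu_1}\cdots\chi_{n-1}^{\nu_{n-1}}$ with $\x^\alpha\in U$. The image of such a product is $w^{|\nu|}\,\x^\alpha\otimes(p^\nu)_{p\in X}$. Therefore
\begin{equation}\label{eq:lattices}
F=\bigoplus_{k=0}^{b-1}w^k\,(U\otimes W_k)[z],\qquad F^\vee=\bigoplus_{k=0}^{b-1}w^{-k}\,(U\otimes W_k)[z].
\end{equation}
In particular, the module $P=w^{b-1}F^\vee$ satisfies
\begin{equation}\label{eq:P}
(U\otimes W)[z]\subset P\subset(U\otimes W)[z]+wC .
\end{equation}

\subsection{The rank formula}

Reduction to the monomial basis of $C_p$ does not raise the total degree. So the matrix of multiplication by $u_p$ has entries of degree at most $(2n-1)(m-1)\le N$ in $z$, and the matrix of $h-u_p/\chi_n$ is $z^N(I+O(1/z))$. This element is therefore invertible in $C_p\otimes\KK(z)$, and we can imitate \eqref{eq:euclid}.

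\begin{definition}
To a datum $\delta$ we attach the linear form $\Theta_\delta\in R^*$ and the bilinear form $Q_\delta$ on $P$ given by
\begin{equation}\label{eq:Theta}
\Theta_\delta(g)=\Res\sum_{p\in X}\gamma_p\!\left(\frac{g}{w^{2b-2}\,(h-u_p/\chi_n)}\right),\qquad
Q_\delta(\xi,\xi')=\Res\sum_{p\in X}\frac{\gamma_p(u_p\xi_p\xi'_p)}{\chi_n}.
\end{equation}
\end{definition}

Expanding at infinity shows that each moment of $\Theta_\delta$ is a polynomial in the coefficients of $\delta$.

\begin{theorem}\label{th:rank}
For every datum $\delta$,
\[
\rank\Theta_\delta=c+\rank Q_\delta,\qquad\text{where}\quad c=m^{n-1}\left(N\binom{b+1}2+2m\binom{b+1}3\right).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:lattice} to the multiplication $\theta$ by $w^{2b-2}(h-u_p/\chi_n)_{p\in X}$. The first form of the lemma pulls back, under the surjection $R\to F$, to $(g,g')\mapsto\Theta_\delta(gg')$. Multiplication by $w^{b-1}$ identifies the second with $\Res\langle(h-u/\chi_n)\xi,\xi'\rangle$ on $P$. This is $-Q_\delta$, since $\langle h\xi,\xi'\rangle$ is a polynomial for $\xi,\xi'\in C$. Finally, \eqref{eq:lattices} gives
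\[
\deg\det G=N\dim V+m\,\dim U\sum_{k=0}^{b-1}(k+1)(2b-2-2k)=c .\qedhere
\]
\end{proof}

To compute $Q_\delta$, let $\Gamma=R/(\chi_1,\dots,\chi_n)$. We identify it with the space of polynomials of degree less than $m$ in each variable, and let $\gamma:\Gamma\to\KK$ be the coefficient of $(x_1\cdots x_n)^{m-1}$. As above, the pairing $\gamma(gg')$ is non-degenerate. If $p=o$ or $w=\chi_n$, then $C_p/\chi_nC_p=\Gamma$ and $\Res(\gamma_p(g)/\chi_n)=\gamma(g)$.

\begin{proposition}\label{prop:cases}
\begin{enumerate}
\item If $w=\chi_n$, the rank of $Q_\delta$ is the rank of the form on $\Gamma\otimes W$ given by
\[
(g\otimes\xi,\ g'\otimes\xi')\longmapsto\sum_p\gamma(gg'u_p)\,\xi_p\xi'_p .
\]
\item If $u_p=0$ for all $p\ne o$, then for every $w$ the rank of $Q_\delta$ is the rank of $u_o\star\gamma\in R^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
In case (1), $Q_\delta$ factors through the image of $P$ in $C/wC=\Gamma\otimes\KK^X$. By \eqref{eq:P}, this image is $\Gamma\otimes W$. In case (2), we have $Q_\delta(\xi,\xi')=\gamma(u_o\xi_o\xi'_o)$. The projection $P\to C_o$ is onto, by \eqref{eq:P} and Lemma~\ref{lem:star}.
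\end{proof}

\section{Tensors of dimension at least four}\label{sec:high}

We keep $n\ge3$. Theorem~\ref{th:rank} is used twice: with $m=1$ to realize all quadratic bundles, and with $m=r$ to construct homotopies.

\subsection{Realizing a quadratic bundle}

\begin{proposition}\label{prop:onto}
Let $E$ be a quadratic bundle on a finite complex $K$. There is a family of forms of constant rank whose quadratic bundle is the orthogonal sum of $E$ and a trivial hyperbolic bundle.
\end{proposition}
\begin{proof}
For large $b$ there is a surjection $K\times W\to E$. By Lemma~\ref{lem:star}, the form of $E$ pulls back to $\sum_pu_p\xi_p\xi'_p$, with continuous functions $u_p:K\to\KK$. Take $m=1$, $\chi_i=x_i$, $w=z$ and $h=1$. By Theorem~\ref{th:rank} and Proposition~\ref{prop:cases}(1), the family $\Theta=\Theta_\delta$ has constant rank $2\binom{b+1}3+\rank E$. For $g$ homogeneous of degree $k$, formula \eqref{eq:Theta} reads
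\begin{equation}\label{eq:explicit}
\Theta(g)=\sum_pg(p,1)\,u_p^{\,k-2b+3}\quad\text{if }k\ge2b-3,\qquad\Theta(g)=0\quad\text{otherwise}.
\end{equation}

Let $L$ be the space of polynomials of degree at most $b-2$ in $x_1,x_2,z$. It has dimension $\binom{b+1}3$, and is isotropic by \eqref{eq:explicit}. We claim that it injects into $\Ac_\Theta$. Let $g\in L$ have a non-zero leading form $g_k$ of degree $k$. For $g'$ homogeneous of degree $2b-3-k$, we have $\Theta(gg')=\sum_pg_k(p,1)g'(p,1)$. The values $g_k(p,1)$ are not all zero, and the values $g'(p,1)$ are arbitrary because $2b-3-k\ge b-1$. This proves the claim.

For $\xi\in W$, let $g_\xi$ be the form of degree $b-1$ in $x_1,x_2,z$ with $g_\xi(p,1)=\xi_p$. By \eqref{eq:explicit}, it is orthogonal to $L$, and $\Theta(g_\xi g_{\xi'})=\sum_pu_p\xi_p\xi'_p$. So a splitting $E\to K\times W$ embeds $E$ isometrically in $\Ac$, orthogonally to $L$. The complement $E^\perp$ contains $K\times L$ as an isotropic subbundle of half its rank. It is therefore isomorphic to the trivial hyperbolic bundle $K\times(L\oplus L^*)$.
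\end{proof}

\subsection{An example}

Take $n=3$ and $b=2$ in this proof. The curve consists of three concurrent lines, which we use as coordinate axes, with basis vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$. If no $u_p$ is zero, then
\[
\Theta=\sum_{p=1}^3\frac{\ev_{u_p\mathbf e_p}-\ev_0}{u_p}.
\]
This form has rank $4$, unless the weight at the origin vanishes, in which case it has rank $3$. On the other side, $W$ is the plane $\xi_1+\xi_2+\xi_3=0$. The form $\sum u_p\xi_p^2$ has discriminant $u_1u_2+u_1u_3+u_2u_3$ on $W$, which vanishes together with that weight. When $u_p$ tends to $0$, the corresponding difference quotient becomes a derivative, and for $u=0$ the rank is $2$. In all cases $\rank\Theta=2+\rank Q_\delta$.

\subsection{Deforming a family}

\begin{proposition}\label{prop:into}
Let $Q$ be a non-degenerate symmetric form on $\KK^r$. Let $\Lambda,\tilde\Lambda:K\to\Hc_r$ be families whose quadratic bundles are both isomorphic to $K\times(\KK^r,Q)$. Then $\sigma^{2c}\Lambda\simeq\sigma^{2c}\tilde\Lambda$, where $c$ is the constant of Theorem~\ref{th:rank} for $m=r$ and $b=r+1$.
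\end{proposition}
\begin{proof}
Take $m=r$ and $b=r+1$. Choose $\rho>0$ such that both families have their supports in $\{|z|<\rho\}$, and put $h=(z-3\rho)^N$.

\smallskip
\emph{Step 1: from commuting matrices to linear forms.}
Let $\Dc$ be the space of pairs $(M,\iota)$, where $M=(M_1,\dots,M_n)$ are commuting $Q$-self-adjoint matrices, and $\iota:W\to\KK^r$ is a linear map whose image generates $\KK^r$ under $M$. Let $\chi_i$ be the characteristic polynomial of $M_i$, so that $\Gamma$ acts on $\KK^r$. By Lemma~\ref{lem:star} and the non-degeneracy of $\gamma$, there are unique $u_p\in\Gamma$ such that
\begin{equation}\label{eq:u}
\sum_p\gamma(gu_p)\,\xi_p\xi'_p=Q\big(g(M)\iota\xi,\ \iota\xi'\big)\qquad(g\in\Gamma,\ \xi,\xi'\in W).
\end{equation}
They depend continuously on $(M,\iota)$. Let $\Theta(M,\iota)$ be the form attached to the datum $(\chi,\chi_n,h,u)$. The form of Proposition~\ref{prop:cases}(1) is the pull-back of $Q$ under the surjection $\Gamma\otimes W\to\KK^r$, and so has rank $r$. We obtain a continuous map $\Theta:\Dc\to\Hc_{r+c}$.

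\smallskip
\emph{Step 2: contracting the matrices.}
In a trivialization of its quadratic bundle, the family $\Lambda$ gives multiplication matrices $M$ and a cyclic vector $v$, the class of $1$, with $\Lambda(g)=Q(g(M)v,v)$. Put $\iota(\xi)=\xi_ov$. Then $(M,\iota)$ is a family in $\Dc$.

The hyperplane $\xi_o=0$ of $W$ has dimension $r$. Fix a linear map $\varpi:W\to\KK^r$ that is an isomorphism on it. Follow the path $(M,\iota+s\varpi)$ from $s=0$ to $s=1$, and then the path $(sM,s\iota+\varpi)$ from $s=1$ to $s=0$. Except at the starting point, all these linear maps are surjective, so the paths stay in $\Dc$. Hence
\begin{equation}\label{eq:const}
\Theta(M,\iota)\simeq\Theta(0,\varpi).
\end{equation}

\smallskip
\emph{Step 3: separating $\Lambda$ from the other terms.}
For the pair $(M,\iota)$ of Step 2, uniqueness in \eqref{eq:u} gives $u_p=0$ for $p\ne o$, and $u_o\star\gamma=\Lambda$. By Proposition~\ref{prop:cases}(2), the rank remains $r+c$ if we move $w$ linearly from $\chi_n$ to $(z-3\rho)^r$, and then replace $u$ by $\eps u$ with $0<\eps\le1$. From now on $w=(z-3\rho)^r$, and $\Theta_\eps$ is the form attached to $(\chi,w,h,\eps u)$. Thus $\Theta(M,\iota)\simeq\Theta_\eps$ for $\eps>0$, while $\Theta_0$ has rank $c$.

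Let $\Delta_\eps\in\KK[z]$ be the determinant of multiplication by $h\chi_n-\eps u_o$ on $C_o$. It is monic of fixed degree, and $\Delta_0$ is a power of $h\chi_n$. For small $\eps$, uniformly on $K$, the roots of $w^{2b-2}h\Delta_\eps$ therefore lie in the two discs $|z|<\rho$ and $|z-3\rho|<\rho$. This polynomial is a common denominator of the rational functions in \eqref{eq:Theta} that define $\Theta_\eps$. So $\Res$ is a sum of two contour integrals, and these are the components of $\Theta_\eps$ supported over the two discs. Both are continuous in all parameters, and real if $\KK=\RR$.

Denote the second component by $\Lambda''_\eps$. The terms with $p\ne o$ do not contribute to the first one, and neither does $1/h$ in the identity
\[
\frac1{h-\eps u_o/\chi_n}=\frac1h+\frac{\eps u_o}{h\,(h\chi_n-\eps u_o)} .
\]
Hence $\Theta_\eps=\eps\Lambda'_\eps+\Lambda''_\eps$, where
\[
\Lambda'_\eps(g)=\frac1{2\pi i}\oint_{|z|=\rho}\gamma_o\!\left(\frac{g\,u_o}{w^{2b-2}\,h\,(h\chi_n-\eps u_o)}\right)dz .
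\]
At $\eps=0$ we find $\Lambda'_0=(w^{b-1}h)^{-2}\star\Lambda$, of rank $r$, and $\Lambda''_0=\Theta_0$, of rank $c$. So Lemma~\ref{lem:split} applies. The factor $(w^{b-1}h)^{-2}$ is a power of $3\rho-z$, and we can deform $3\rho-z$ linearly to $1$ without creating zeros in $|z|<\rho$. We conclude that
\begin{equation}\label{eq:sum}
\Theta(M,\iota)\simeq\Lambda+\Theta_0 .
\end{equation}

\smallskip
\emph{Step 4: normalizing the other terms.}
The form $\Theta_0$ depends on the parameter only through $\chi_1,\dots,\chi_{n-1}$. Whatever these monic polynomials are, it has rank $c$ and support in $\{z=3\rho\}$. Move them linearly to fixed polynomials with simple real roots. The ideal of the resulting form contains $\chi_i$ for $3\le i\le n-1$, because $p_i=0$ for these $i$. So this form is a sum of forms in the three variables $x_1,x_2,z$, carried by disjoint affine subspaces. By Lemma~\ref{lem:three}, it can be joined within $\{\re z>\rho\}$ to a reduced form $\Phi$.

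With \eqref{eq:const} and \eqref{eq:sum}, this gives $\Lambda+\Phi\simeq\Theta(0,\varpi)$. The same $\Phi$ and the same right-hand side serve for $\tilde\Lambda$. Lemma~\ref{lem:add}(2) ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Propositions~\ref{prop:onto} and~\ref{prop:into}, with $K$ a point, show that $\kappa$ is bijective on components.

Let $k\ge1$, and suppose that a based map $S^k\to\Hc_r$ becomes trivial in $\Qc_\infty$. After applying $\sigma$ several times, its quadratic bundle is trivial. By Proposition~\ref{prop:into}, a further stabilization is freely homotopic to a constant, and so represents the trivial class. Hence $\kappa$ is injective on $\pi_k$.

Adding a trivial hyperbolic bundle is a stabilization. So, by Proposition~\ref{prop:onto}, every free homotopy class of maps $S^k\to\Qc_\infty$ comes from $\Hc_\infty$. The components of $\Qc_\infty$ are H-spaces, in which free and based classes agree. Hence $\kappa$ is surjective on $\pi_k$.
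\end{proof}

\subsection{Two consequences}

The first consequence holds at a finite rank. It needs no information on the irreducible components of $\Hc_r$.

\begin{corollary}
Fix $n\ge3$, and let $c=O(r^{n+3})$ be the constant of Proposition~\ref{prop:into}. Any two elements of $\Hc_r$, of the same signature if $\KK=\RR$, are joined by a path after applying $\sigma^{2c}$. In particular, every Gorenstein subscheme of $\CC^n$ of length $r$, smoothable or not, can be joined to a reduced scheme through Gorenstein subschemes of $\CC^n$, once $2c$ distant simple points are added.
\end{corollary}
\begin{proof}
Take for $K$ a point. Every zero-dimensional Gorenstein ideal is of the form $I_\Lambda$.
\end{proof}

The second concerns the basis $B$ in the algorithm of \cite{BCMT}. For binary forms, the single basis $\{1,z,\dots,z^{r-1}\}$ serves for all solutions.

\begin{corollary}
Let $\KK=\CC$ and $n\ge3$, and fix $f$ and $k$. For all large $r$, and any $k$ sets $B_1,\dots,B_k$ of $r$ polynomials, some $\Lambda\in\Ec_r(f)$ makes all the matrices $H^{B_j}_\Lambda$ singular.
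\end{corollary}
\begin{proof}
Otherwise $\Ec_r(f)$ is covered by $k$ open sets on which the vector bundle $\Ac$ is trivial, and so the Chern class $c_2(\Ac)$ has zero $k$-th power. Up to sign, this power is the pull-back of $p_1^k\in H^{4k}(BO;\mathbb Q)$, where $p_1$ is the first Pontryagin class. Take a homology class on which $p_1^k$ is non-zero. By Theorem~\ref{th:main}, applied to each residue class of $r$ modulo $e$, it comes from $\Ec_r(f)$ for all large $r$. This is a contradiction.
\end{proof}

\section{Ternary forms}\label{sec:tern}

Now $n=2$ and $\KK=\CC$. The coordinates are $(x,z)$, and $\ell\subset\PP^2$ is the line at infinity.

\subsection{Residues and framed bundles}

We recall three classical facts.

\emph{Residues} \cite[Chapter 5]{GH}. Let $E$ be a holomorphic bundle of rank $2$ with trivialized determinant, on an open subset of $\CC^2$. Let $s$ be a section with finitely many zeros. Define $\res(s)\in R^*$ by mapping $g$ to the sum of the Grothendieck residues of $g\,dx\wedge dz/(s_1s_2)$, where $s_1,s_2$ are the components of $s$ in local frames of determinant $1$. The result does not depend on the frames. By local duality, $I_{\res(s)}$ is the ideal of the zero scheme of $s$. The form $\res(s)$ varies continuously with $(E,s)$, as long as the zeros stay in a compact subset.

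\emph{The Atiyah--Jones theorem.} Let $\Mc_r$ be the moduli space of rank $2$ bundles on $\PP^2$ with $c_2=r$, equipped with a holomorphic frame $(e_1,e_2)$ along $\ell$. It is a smooth variety with a universal bundle; see \cite{Don} and \cite[Chapter 2]{Nak}. The frame trivializes the determinant on all of $\PP^2$. Let $D=\CC^2\cup S^3$ be the radial compactification of $\CC^2$, which maps onto $\PP^2$. Families of topological $SL_2(\CC)$-bundles on $D$, trivialized on $S^3$, are classified by
\[
\Bc=\Omega^4BSL_2(\CC)\simeq\Omega^3S^3 .
\]
Forgetting the holomorphic structure gives a map $\alpha$ from $\Mc_r$ to one component of $\Bc$. Donaldson \cite{Don} identified $\Mc_r$ with the space of framed $SU(2)$ instantons of charge $r$ on $S^4$. Under this identification, the Atiyah--Jones conjecture gives the following statement.

\begin{theorem}[Boyer, Hurtubise, Mann, Milgram \cite{BHMM}]\label{th:AJ}
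For each $k$ and all sufficiently large $r$, the map $\alpha$ from $\Mc_r$ to its component of $\Bc$ induces isomorphisms on $\pi_i$ for $i\le k$.
\end{theorem}

\emph{Serre's construction} \cite[Section 5.4]{GH}. For an ideal $I$ of finite colength, duality gives $\Ext^1_R(I,R)\cong(R/I)^*$, compatibly with flat families. An extension is locally free if and only if its class generates this module. The Koszul extension $0\to R\xrightarrow{s}E\xrightarrow{s\wedge}I\to0$ has class $\res(s)$.

Let $\Lambda\in\Hc_r$, and let $\Ic$ be the ideal sheaf on $\PP^2$ of the finite scheme defined by $I_\Lambda$. As $\Oc(-\ell)$ has no cohomology, $\Lambda$ determines an extension of $\Ic$ by $\Oc(-\ell)$, up to a unique isomorphism. Its push-out along $\Oc(-\ell)\to\Oc$ is a locally free extension
\begin{equation}\label{eq:serre}
0\to\Oc\xrightarrow{\ s\ }E\xrightarrow{\ s\wedge\ }\Ic\to0,
\end{equation}
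with a canonical splitting along $\ell$. This defines a morphism $j:\Hc_r\to\Mc_r$. The bundle $j(\Lambda)$ comes with a section $s$ such that $s|_\ell=e_1$ and $\res(s)=\Lambda$.

\subsection{From bundles back to Hankel operators}

Choose $m\ge r$ so large that $E(m-1)$ and $E(m)$ have no higher cohomology, for all $E\in\Mc_r$. The pairs $(E,\tau)$ with
\[
\tau\in H^0(E(m)),\qquad\tau|_\ell=z^me_1+x^me_2,
\]
form a bundle of affine spaces $\widetilde\Mc_r\to\Mc_r$. Such a section has no zero on $\ell$. Its zero scheme is therefore finite, of length $c_2(E(m))=r+m^2$. We choose $\tau$ continuously in $E$, which can be done in a unique way up to homotopy, and obtain
\[
T:\Mc_r\to\Hc_{r+m^2},\qquad T(E)=\res(\tau).
\]

\begin{proposition}\label{prop:Tj}
We have $T\circ j\simeq\sigma^{m^2}$.
\end{proposition}
\begin{proof}
As $\Hc_r$ has the homotopy type of a finite complex, it suffices to treat a family $\Lambda$. Let $(E,s)=j(\Lambda)$. Choose $\rho$ such that the supports lie in the first of the polydiscs
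\[
D'=\{|x|<\rho,\ |z|<\rho\},\qquad D''=\{|x|<\rho,\ |z-3\rho|<\rho\},
\]
and put $h=(z-3\rho)^m$. Let $\chi_1(x)$ and $\chi_2(z)$ be the characteristic polynomials of multiplication by $x$ and $z$ in $\Ac_\Lambda$, multiplied by $x^{m-r}$ and $z^{m-r}$. They are sections of $\Ic(m)$. Since $H^1(\Oc(m))=0$, they lift through \eqref{eq:serre} to continuous families $\tau_1,\tau_2\in H^0(E(m))$, with $s\wedge\tau_i=\chi_i$. After subtracting a polynomial multiple of $s$, we have $\tau_1|_\ell=x^me_2$.

For $0<\eps\le1$, the section $\tau^\eps=hs+\eps\tau_1$ has no zero on $\ell$. So the forms $\Theta_\eps=\res(\tau^\eps)$ lie in $\Hc_{r+m^2}$, and $\Theta_\eps\simeq\Theta_1\simeq Tj(\Lambda)$.

The section $hs$ has no zero on $\partial D'$. Hence $\Lambda'_\eps=\res(\tau^\eps|_{D'})$ is continuous for small $\eps\ge0$, and $\Lambda'_0=h^{-2}\star\Lambda$ has rank $r$.

Near the closure of $D''$, the pair $(s,\tau_2/\chi_2)$ is a frame of determinant $1$. In this frame $\tau_1=(a,\chi_1)$ for some holomorphic function $a$, and $\tau^\eps=(h+\eps a,\ \eps\chi_1)$. Thus $\res(\tau^\eps|_{D''})=\eps^{-1}\Lambda''_\eps$, where $\Lambda''_\eps$ is the residue form of $(h+\eps a,\chi_1)$ on $D''$. It is continuous for small $\eps\ge0$, and $\Lambda''_0=\res(h,\chi_1)$ has rank $m^2$.

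By semicontinuity, $D'$ and $D''$ account for all the $r+m^2$ zeros of $\tau^\eps$ when $\eps$ is small. So $\Theta_\eps=\Lambda'_\eps+\eps^{-1}\Lambda''_\eps$, and Lemma~\ref{lem:split} gives
\[
Tj(\Lambda)\simeq h^{-2}\star\Lambda+\res(h,\chi_1).
\]
In the first term, deform $h^{-2}$ to $1$ as in Proposition~\ref{prop:into}. In the second, move $\chi_1$ linearly to a fixed polynomial with simple roots, and separate the roots of $h$ slightly. This term becomes a fixed reduced form, and Lemma~\ref{lem:add}(1) applies.
\end{proof}

Let $\phi_m:S^3\to SU(2)$ be the map whose first column is the unit vector in the direction of $(z^m,x^m)$. Changing the boundary trivialization by $\phi_m$ defines a map $\phi_{m*}:\Bc\to\Bc$. It is a homotopy equivalence, with inverse given by the pointwise inverse of $\phi_m$.

\begin{proposition}\label{prop:jT}
We have $\alpha\circ j\circ T\simeq\phi_{m*}\circ\alpha$.
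\end{proposition}
\begin{proof}
Let $(E,\tau)\in\widetilde\Mc_r$ and $(E',s')=j(\res\tau)$. Over $\CC^2$, the Koszul extensions of $\tau$ and $s'$ have the same class. They are therefore isomorphic, and the isomorphism can be chosen algebraically over each affine open subset of $\widetilde\Mc_r$. A convex combination of isomorphisms of extensions is again one. So a partition of unity gives a continuous family of isomorphisms $E|_{\CC^2}\cong E'|_{\CC^2}$, of determinant $1$, that carry $\tau$ to $s'$.

The first column map $SL_2(\CC)\to\CC^2\setminus\{0\}$ is a fibre bundle with contractible fibres. Hence a map to $\Bc$ is determined, up to homotopy, by a family of $SL_2(\CC)$-bundles on a ball together with a nowhere zero section on the boundary sphere.

Restrict to a family parametrized by a finite complex, and choose a ball $D_1\subset\CC^2$, centred at $0$, whose interior contains all the zeros. On the shell between $\partial D_1$ and $S^3$, the section $s'$ has no zero, and it equals $e_1$ on $S^3$. So $\alpha(E')$ is represented by $(E'|_{D_1},s')$. Likewise, $\tau/\|(x,z)\|^m$ extends continuously to this shell without zeros, and equals $z^me_1+x^me_2$ on $S^3$. So $\phi_{m*}\alpha(E)$ is represented by $(E|_{D_1},\tau)$. These two families are isomorphic.
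\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Starting from any $r_0$, form the sequence
\[
\Hc_{r_0}\xrightarrow{\,j\,}\Mc_{r_0}\xrightarrow{\,T\,}\Hc_{r_1}\xrightarrow{\,j\,}\Mc_{r_1}\xrightarrow{\,T\,}\cdots,\qquad r_{i+1}=r_i+m_i^2 .
\]
By Proposition~\ref{prop:Tj}, its limit is $\Hc_\infty$. It is also the limit of the spaces $\Mc_{r_i}$. By Proposition~\ref{prop:jT}, the maps $\alpha$ send it to the limit of a sequence of homotopy equivalences between components of $\Bc$, and each component is equivalent to $\Omega^3_0S^3$. By Theorem~\ref{th:AJ}, this map of limits is a weak equivalence. We conclude with part (a).
\end{proof}

\section{Conclusions and future work}

We have determined the limiting homotopy type of the solutions of the Hankel extension problem, for complex tensors of dimension at least three and real tensors of dimension at least four. The argument has three parts: i) an interpolation step, which removes the dependence on the tensor; ii) an inversion on a singular curve, which frees the multiplication matrices from their cyclic vector when $n\ge3$; iii) a comparison with framed bundles when $n=2$.

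Several questions remain. We have not treated real ternary forms. For $n\ge3$, we have not shown that the homology or homotopy groups of $\Hc_r$ become constant at a finite rank, and we have not shown this for $\Ec_r(f)$ for any $n$. For a general tensor, how far above the minimal rank must $r$ be before $\Ec_r(f)$ is connected? Finally, the map $\Theta$ is polynomial. Does the motivic theorem of \cite{HJNY} also hold with three variables?

\appendix
\section{A stability range in two variables}

We compare with configuration spaces by a stratification, following the method of \cite{Seg} and \cite{BHMM}. For a finite set $S\subset\CC^2$, let $C_k(S)$ be the space of $k$ unordered points of $\CC^2\setminus S$ with weights in $\CC\setminus\{0\}$. By \cite[Theorem A]{RW}, adding a distant point gives a map $C_k(S)\to C_{k+1}(S)$ that is injective on integral homology, and bijective in degrees at most $k/2$. Its relative homology thus vanishes in degrees at most $k/2$.

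\begin{theorem}
For $n=2$ and $\KK=\CC$, we have $H_i(\Hc_r;\ZZ)\cong H_i(\Omega^3_0S^3;\ZZ)$ for $i\le r/2-1$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, it suffices to show, for every $r$, that the relative homology of $\sigma:\Hc_r\to\Hc_{r+1}$ vanishes in degrees at most $r/2$.

Let $\mathcal U\subset\Hc_{r+1}$ be the open set of forms for which $\re z$ attains its maximum at a single point of the support, this point being simple with a weight outside $\RR_{\le0}$. Then $\mathcal U\cong\Hc_r\times\RR^6$, and its inclusion is $\sigma$ up to homotopy. Let $Y$ be the complement of $\mathcal U$. Since $\Hc_{r+1}$ is a complex manifold of dimension $3(r+1)$, duality gives
\[
H_i(\Hc_{r+1},\mathcal U)\cong H_c^{6(r+1)-i}(Y).
\]

Stratify $Y$ by the locally closed sets $Y_l$ where the multiple points have total length $l$. Forgetting the simple points maps $Y_l$ continuously to the variety $\mathcal N_l\subset\Hc_l$ of forms with no simple point, where $\mathcal N_0$ is a point. By \cite{Bri}, the subschemes of length $k$ supported at a given point of the plane depend on $k-1$ parameters. So a point of multiplicity $k\ge2$ contributes at most $2+(k-1)+k\le5k/2$ complex parameters, and $\mathcal N_l$ has real dimension at most $5l$.

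Over a form with support $S$, the fibre of $Y_l\to\mathcal N_l$ is the complement in $C_{r+1-l}(S)$ of an open set $C_{r-l}(S)\times\RR^6$, which is included by adding a distant point. By duality and the result quoted above, this fibre has
\[
H_c^k=0\qquad\text{for }k\ge6(r+1-l)-\frac{r-l}2 .
\]
This also holds for $l=r+1$, when the fibre is a point. The Leray spectral sequence with compact supports now gives $H_c^k(Y_l)=0$ for
\[
k\ \ge\ 5l+6(r+1-l)-\frac{r-l}2\ =\ 6(r+1)-\frac{r+l}2 .
\]
By the exact sequences of the stratification, $H_c^k(Y)=0$ for $k\ge6(r+1)-r/2$, as required.
\end{proof}

\end{document}
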